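# Local Conservative Networks for Compressible Euler Flow Need Exactly n − 1 Deviatoric Stress Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemann Tensor Neural Networks (RTNNs) output divergence-free symmetric tensors. In $n\ge2$ space dimensions, they leave $(n+2)(n-1)/2$ deviatoric stress components to be penalized in the loss. We determine how many of these an architecture can remove. We allow any smooth function of finitely many derivatives of free potentials, taken at the output point, under a mild condition on its domain. The stress must lie in a fixed linear space, and the outputs must approximate all smooth flows on a box in $C^1$. For compressible Euler flow, the least number of remaining components is exactly $n-1$. A polynomial differential layer makes every shear stress of an RTNN vanish identically, and no architecture in this class does better. For incompressible Euler flow the least number is $n$, and the same holds for Navier–Stokes flow when $n=2,3$.

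## 1. Introduction

**Conservation by Construction.** Mass and momentum balance together say that a symmetric space-time tensor has zero divergence. Jnini, Breschi and Vella (2025) introduced RTNNs, which produce such divergence-free symmetric tensors (DFSTs) from the second derivatives of a neural network.

**The Remaining Stress Penalty.** A DFST describes a continuum with an arbitrary stress $\sigma$, whereas an inviscid fluid has $\sigma=pI$. RTNNs therefore penalize the deviatoric part of $\sigma$, which has two components in the plane and five in space. One may hope to build this constraint into the architecture too. With a free pressure, the mass and momentum equations are $n+1$ equations in $n+2$ unknowns, so counting does not forbid it. For $n=1$ there is no deviatoric part, and an RTNN already succeeds.

**Our Contributions.** We study *local heads*, which compute their output at a point from finitely many derivatives of free potentials at that point. We count the deviatoric components that remain when the head must approximate every smooth flow on a box in $C^1$.

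1. **A lower bound for all local heads.** For compressible Euler flow, at least $n-1$ components remain. This holds for every differential order, nonlinearity, number of potentials and network size.
2. **A matching architecture.** There is a universal polynomial head whose stress is diagonal for all weights. No affine head can remove even one component.
3. **Incompressible flow.** Here $n$ components suffice for every viscosity $\nu\ge0$. They are necessary if $\nu=0$ or $n\le3$.

| Components left to the loss | $n=2$ | $n=3$ | general $n$ |
|---|---|---|---|
| RTNN | 2 | 5 | $(n+2)(n-1)/2$ |
| Optimum, compressible Euler | **1** | **2** | $n-1$ |
| Optimum, incompressible Euler | **2** | **3** | $n$ |
| Optimum, Navier–Stokes | **2** | **3** | at most $n$ |

### 1.1. Related works

**Potentials and Hard Constraints.** Linear stress potentials go back to Airy, Maxwell and Beltrami; see Pommaret (2021). They also parametrize the linear relaxations of the Euler equations used in convex integration (De Lellis and Székelyhidi, 2009; Gallenmüller, 2020). Richter-Powell et al. (2022), Jnini et al. (2025) and Khorrami et al. (2026) use linear potentials in neural models. Horne et al. (2026) enforce a discretized nonlinear equation by projection. We know of no earlier universal local head that improves on the RTNN count, and of no earlier lower bound on that count.

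**Parametrizing Underdetermined Equations.** Expressing the solutions of an underdetermined system through free functions is Monge's problem. Hilbert (1912) gave a negative example; see Avanessoff and Pomet (2007) for its role in control theory. The first step of our lower bound is a several-variable analogue of the ruled-manifold criterion of Sluis (1993) and Rouchon (1994). It uses known properties of null Lagrangians and null divergences (Ball et al., 1981; Olver, 1983). Reaching $n-1$ takes a second step, based on waves that move with the fluid.

Our constructions use the idea of Gromov (1986, §2.3.8) that generic underdetermined linear operators have differential right inverses. Coron and Lissy (2014) applied that idea to fluid control. Our operators have a prescribed form, so we prove the version that we need.

## 2. Background and Theory

**Notation (Preliminaries).** Let $n\ge2$ and let $Q\subset\mathbb R^{n+1}$ be a compact box with nonempty interior. Points are $z=(t,x)$, and index $0$ denotes time. We write $\nabla$ for the space-time gradient and $\widetilde\nabla$ for the spatial gradient.

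**Flows as DFSTs.** Where $\rho>0$, write
$$S=\begin{pmatrix}\rho&m^\top\\ m& m\otimes m/\rho+\sigma\end{pmatrix},\qquad j=(\rho,m),\qquad u=m/\rho .$$
The equation $\operatorname{Div}S=0$ is equivalent to
$$\nabla\cdot j=0,\qquad j\cdot\nabla u=-\operatorname{div}\sigma. \tag{1}$$
Put $\sigma^\nu=\sigma+\nu(\widetilde\nabla u+\widetilde\nabla u^\top)$. We consider two classes of smooth flows on $Q$.

- *Compressible Euler flows* are DFSTs with $\rho>0$ and $\sigma=p(\rho)I$, where $p(\rho)$ is a fixed positive multiple of $\rho^\gamma$ and $\gamma>1$. In this setting $\nu=0$.
- *Incompressible flows* with viscosity $\nu\ge0$ are DFSTs with $\rho=1$ and $\sigma^\nu\in\mathbb RI$.

An RTNN applies the operator
$$\mathcal T[K]_{\mu\mu'}=\sum_{\kappa,\kappa'}\partial_\kappa\partial_{\kappa'}K_{\mu\kappa\mu'\kappa'}$$
to a field $K$ that is antisymmetric in each index pair and symmetric under exchange of the pairs. By the *incompressible RTNN* we mean $e_0\otimes e_0+\mathcal T[K]$ with $K_{0i0i'}=0$.

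### 2.1. Local Heads

Let $J^k$ be the space of $k$-jets $(z,(\partial^\alpha c)_{|\alpha|\le k})$ of maps $c:\mathbb R^{n+1}\to\mathbb R^N$.

**Definition 2.1 (Local head).** A local head is a smooth map $F:U\to\mathrm{Sym}_{n+1}$, where $U\subset J^{k_0}$ is open and $N,k_0$ are arbitrary, such that:

- each fibre $U_z$ has finitely many connected components;
- the output $S[c]=F(z,c,\dots,\nabla^{k_0}c)$ is a DFST for every smooth $c$, wherever it is defined.

In the incompressible setting we also require $F_{00}=1$.

The first condition covers heads defined on all jets and rational heads. It excludes a lookup table that stores a dense sequence of flows, one on each component.

**Definition 2.2 (Stress space and universality).** Let $V\subset\mathrm{Sym}_n$ be a linear subspace containing $I$. A head is *$V$-valued* if $\sigma^\nu[c]\in V$ for all $c$, wherever $\rho>0$. It then leaves $\dim V-1$ deviatoric components to the loss.

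A potential $c\in C^\infty(Q)$ is *admissible* if $S[c]$ is defined and has $\rho>0$ on $Q$. The head is *universal* if every flow in the given class is a $C^1(Q)$-limit of outputs of admissible potentials.

Tanh networks are dense in $C^k(Q)$ for every $k$ (Hornik, 1991). Universality is therefore unchanged if the potentials must be networks.

### 2.2. The Optimal Number of Stress Components

**Theorem 2.3 (Compressible Euler flow).** *Let $n\ge2$.*

1. *There is a universal head, polynomial in the jet, whose stress $\sigma$ is always diagonal. Its outputs are $C^\infty(Q)$-dense among smooth DFSTs with $\rho>0$ and diagonal $\sigma$.*
2. *If $\dim V\le n-1$, no $V$-valued head is universal. Moreover, there are two flows and $\varepsilon>0$, depending only on $V$, $Q$ and the pressure law, with the following property. For each $V$-valued head with connected fibres, one of the two flows has $C^1$-distance at least $\varepsilon$ from all its outputs.*

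**Theorem 2.4 (Incompressible flow).** *Let $n\ge2$ and $\nu\ge0$.*

1. *There is a universal rational head for which all off-diagonal entries of $\sigma^\nu$ vanish except $\sigma^\nu_{12}=\sigma^\nu_{21}$. Its stress space has dimension $n+1$.*
2. *Suppose that $\nu=0$ or $n\le3$. If $\dim V\le n$, no $V$-valued head is universal.*

**Proposition 2.5 (Stronger obstructions).**

1. *For a compressible head with connected fibres and $V=\mathbb RI$, all admissible potentials give the same density and velocity.*
2. *For $n\le3$ and heads with connected fibres, both non-universality statements also hold for approximation in the uniform norm.*
3. *In either setting, a universal $V$-valued head that is defined on all jets and affine in the potentials has $V=\mathrm{Sym}_n$.*

*Proof.* Appendix A.1 proves the lower bounds and Proposition 2.5. Section 3 gives the constructions, and Appendices A.2 and A.3 verify them. ∎

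## 3. Methodology and Applications

If some velocity components are treated as coefficients, suitable shear constraints become linear. We solve these linear equations by differentiation.

### 3.1. A Right Inverse That Depends Polynomially on the Coefficients

Let $\mathbb F=\mathbb Q(\nu)$. Let $\mathcal R$ be the ring of polynomials over $\mathbb F$ in the components of a vector function $v(z)$ and all their derivatives. Fix a real formal power series $\hat v$ whose Taylor coefficients are algebraically independent over $\mathbb F$.

**Lemma 3.1.** *Let $L$ be a matrix linear differential operator with coefficients in $\mathcal R$, and let $L^*$ be its formal adjoint. Assume:*

- **(H1)** *For $v=\hat v$, the only formal power series solution of $L^*\lambda=0$ is zero.*
- **(H2)** *For some operator $E$ over $\mathcal R$, one has $EL^*=\chi(v;\nabla)\,\mathrm{Id}+\text{lower-order terms}$. Here $\chi(v;\zeta)$ is homogeneous of positive degree in $\zeta$, its coefficients involve no derivatives of $v$, and one of them equals $1$.*

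*Then there are $\Gamma\in\mathcal R$ and a differential operator $R$ over $\mathcal R$ such that $LR=\Gamma\,\mathrm{Id}$, and the set of $v$ with $\Gamma(v)>0$ on all of $Q$ is open and dense in $C^\infty(Q)$.*

### 3.2. Compressible Euler Flow

**Linear Form of the Constraint.** Take free potentials $v=(v_2,\dots,v_n)$. Let $\mathcal C_v(S)$ be the list of quantities
$$S_{0b}-v_bS_{00},\qquad S_{1b}-v_bS_{01},\qquad S_{bb'}-v_bv_{b'}S_{00},$$
where $b,b'\in\{2,\dots,n\}$ and $b<b'$ in the last expression. When $\rho>0$, the equation $\mathcal C_v(S)=0$ says exactly that $u_b=v_b$ for $b\ge2$ and that $\sigma$ is diagonal.

**Parametrization.** The operator $L=\mathcal C_v\circ\mathcal T$ satisfies (H1) and (H2) by Lemma A.5. Define
$$S[v,K]=\mathcal T\Big[\Gamma^3K-R\big(\Gamma^{-1}L(\Gamma^3K)\big)\Big]. \tag{2}$$
Since $L$ has order two, $L(\Gamma^3K)$ is divisible by $\Gamma$. Thus (2) is polynomial in the jets of $v$ and $K$. It is a DFST, and $LR=\Gamma\,\mathrm{Id}$ gives $\mathcal C_v(S[v,K])=0$.

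**Loss Function.** The stress penalty reduces to $\sum_{b\ge2}\|\sigma_{bb}-\sigma_{11}\|^2$. The energy or state equation and the boundary and initial terms stay in the loss.

### 3.3. Incompressible Navier–Stokes Flow

For $\mu\ne\kappa$, let $M_{\mu\kappa}[c]$ be Maxwell's DFST. Its entries are $\partial_\kappa^2c$ at $(\mu,\mu)$, $\partial_\mu^2c$ at $(\kappa,\kappa)$, $-\partial_\mu\partial_\kappa c$ at $(\mu,\kappa)$ and $(\kappa,\mu)$, and zero elsewhere. It equals $\mathcal T[K]$ for $K_{\mu\kappa\mu\kappa}=c$.

**Correction Layers.** Start from the incompressible RTNN and apply one layer for each $l=n-1,\dots,2$. There are no layers when $n=2$. Layer $l$ uses the coefficients $v=(u_{l+1},\dots,u_n)$ and removes the entries of $\sigma^\nu$ indexed by
$$\Pi_l=\{(l,b):b>l\}\quad(l\ge3),\qquad \Pi_2=\{(i,b):i\in\{1,2\},\ b>2\}.$$

For a scalar $\psi$, let $H$ be the symmetric matrix with $H_{11}=-2\partial_l\psi$, $H_{1l}=H_{l1}=\partial_1\psi$ and other entries zero. The field
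$$\phi=\operatorname{div}H=-\partial_1\partial_l\psi\,e_1+\partial_1^2\psi\,e_l$$
is divergence-free, so
$$C[\psi,c]=\begin{pmatrix}0&\phi^\top\\ \phi&-\partial_tH\end{pmatrix}+\sum_{(i,b)\in\Pi_l}M_{ib}[c_{ib}]$$
is a DFST. Adding it to $S$ preserves $\rho$, $v$ and the entries of $\sigma^\nu$ in $\Pi_{l'}$ for $l'>l$. It changes the entries in $\Pi_l$ by
$$L_l(\psi,c)_{ib}=-\partial_i\partial_bc_{ib}+(\nu\partial_b-v_b)\phi_i .$$

By Lemma A.6, Lemma 3.1 applies to $L_l$ and gives $\Gamma_l$ and $R_l$. The layer is
$$S\longmapsto S-C\Big[R_l\big(\Gamma_l^{-1}\sigma^\nu|_{\Pi_l}\big)\Big]. \tag{3}$$
It sets the entries in $\Pi_l$ to zero. The composition of the layers is rational in a finite jet. Its domain, where the successive $\Gamma_l$ are nonzero, is open and semialgebraic, so it is a local head.

## 4. Discussion and Conclusion

RTNNs leave the fewest stress components possible among affine heads. For planar incompressible flow they are optimal among all local heads. In every other case considered here, a nonlinear layer removes part of the penalty. No universal local head removes all of it for Euler flow with $n\ge2$.

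**Limitations and Future Work.** We have not bounded the differential order of $R$ or trained the new heads, and we claim no computational advantage. The lower bounds do not cover stress spaces that vary with position or state, or heads that use integrals, changes of coordinates or global projections. For $n\ge4$, we leave open the optimal count for viscous flow and for approximation in the uniform norm.

## A. Proofs

### A.1. Proof of the Lower Bounds

**Proof Outline.** We vary the highest derivatives of the potentials along a plane wave. The velocity can respond only in directions $y$ with $y\otimes y\in V$. Some wave that moves with the fluid produces a nonzero response in $j$, and this forces an algebraic relation on $\nabla u$. When $V$ is small, some flows violate the relation.

Let $D_\mu$ be the total derivatives on jet space. Every jet is realized by a polynomial, so (1) holds as an identity on jet space. For a function $g$ of order at most $k$, a vector $a\in\mathbb R^N$ and $\zeta=(\tau,\xi)\in\mathbb R^{n+1}$, put
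$$\delta^k_{a,\zeta}g=\sum_{i,\ |\alpha|=k}a_i\zeta^\alpha\frac{\partial g}{\partial c^i_\alpha}.$$
The directions $(a_i\zeta^\alpha)$ span the space of jet variables of order $k$, and
$$\delta^{k+1}_{a,\zeta}D_\mu g=\zeta_\mu\,\delta^k_{a,\zeta}g. \tag{4}$$

Fix a $V$-valued head and put $Y=\{y\in\mathbb R^n:y\otimes y\in V\}$. Let $B\subset J^{k_0+1}$ be an open coordinate box lying over $U$, with $\rho>0$ on $B$. Call $B$ *active* if $j$ is not a function of $z$ alone on $B$. In that case, let $k$ be the highest order of a jet variable on which $j$ depends. Let $w$ denote the variables of order $k$, and write $\delta=\delta^k_{a,\zeta}$. Note that
$$\delta j=\delta\rho\,(1,u)+(0,\rho\,\delta u). \tag{5}$$

#### A.1.1. Dependence on the Highest Derivatives

**Lemma A.1.** *On an active box:*

1. *$\delta j\cdot\zeta=0$, $k\ge1$, and $\delta u$ is not identically zero;*
2. *$j$ is polynomial in $w$, and $\delta^2j=0$, where $\delta^2=\delta\circ\delta$;*
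3. *$\delta u\in Y$.*

*Proof.* Applying (4) to $\sum_\mu D_\mu j_\mu=0$ gives $\delta j\cdot\zeta=0$. If $k=0$, then $\delta j$ is independent of $\zeta$ and so vanishes, contrary to the choice of $k$. If $\delta u\equiv0$, then (5) gives $\delta\rho\,(\tau+u\cdot\xi)=0$ as a polynomial in $\zeta$, and again $\delta j\equiv0$. This proves (1).

The operators $\delta^k_{a,\zeta}$ commute. Hence $\delta^k_{a_0,\zeta_0}\cdots\delta^k_{a_n,\zeta_n}j$ is orthogonal to each of the $n+1$ vectors $\zeta_0,\dots,\zeta_n$. It vanishes when they are independent, and therefore always. So $j$ is polynomial in $w$.

Suppose that $g$ has order at most $k$ and is a total divergence of functions of any order. Its Euler–Lagrange expressions $\sum_\alpha(-D)^\alpha\partial g/\partial c^i_\alpha$ vanish. Contracting with $a$ and applying $\delta^{2k}_{a,\zeta}$ gives $\delta^2g=0$ by (4). Each entry of $S$ is a total divergence, since $S_{\mu\mu'}=\sum_\kappa D_\kappa(z_{\mu'}S_{\mu\kappa})$. Thus $\delta^2j=0$, which proves (2).

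For a symmetric matrix $A\perp V$, we have
$$A:\frac{m\otimes m}{\rho}=\sum_{i,i'\ge1}A_{ii'}S_{ii'}+2\nu A:\widetilde\nabla u .$$
The left side has order at most $k$, and the right side is a total divergence. So $\delta^2$ annihilates the left side. Since $\delta^2j=0$, direct differentiation gives $\delta^2(m\otimes m/\rho)=2\rho\,\delta u\otimes\delta u$. This proves (3). ∎

#### A.1.2. Waves That Move with the Fluid

**Lemma A.2.** *At some point of an active box, and for some $a$, the polynomial $\xi\mapsto\delta^k_{a,(-u\cdot\xi,\,\xi)}j$ is nonzero.*

*Proof.* Fix the other variables so that $j$ is a nonconstant polynomial in $w$. Write $j=h\tilde\jmath$, where $h$ is the greatest common divisor of the components of $j$.

If $\tilde\jmath$ were constant, then $\delta h\,(\tilde\jmath\cdot\zeta)=0$ would make $j$ constant. So some component $\tilde\jmath_\mu$ is nonconstant. If $h$ were also nonconstant, then $\delta h$ and $\delta\tilde\jmath_\mu$ would both be nonzero at some $(w,a,\zeta)$. Along the corresponding line, $j_\mu$ would have degree at least two, contradicting $\delta^2j=0$. Hence the components of $j$ have no common factor.

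It follows that $j\cdot\zeta=\rho\tau+m\cdot\xi$ is primitive as a polynomial in $\tau$ over $\mathbb R[w,\xi]$. Suppose that the lemma fails. Then each $\delta j_\mu$ vanishes at $\tau=-m\cdot\xi/\rho$, so Gauss's lemma makes it divisible by $j\cdot\zeta$ in $\mathbb R[w,\zeta]$. Its degree in $w$ is smaller than that of $j\cdot\zeta$. Thus $\delta j=0$ for all $a$ and $\zeta$, a contradiction. ∎

Call $\xi$ *regular* if $V\xi=\{A\xi:A\in V\}$ has maximal dimension. Regular vectors form an open dense set on which $V\xi$ varies continuously. Fix a regular $\xi_0$, and put
$$Y_0=Y\cap\xi_0^\perp,\qquad \operatorname{acc}(u)=\partial_tu+(u\cdot\widetilde\nabla)u.$$

**Lemma A.3.** *Let $\nu=0$. At some point of an active box there is a nonzero $(\beta,y)\in\mathbb R\times Y_0$ with*
$$\beta\operatorname{acc}(u)+(y\cdot\widetilde\nabla)u\in V\xi_0. \tag{6}$$
*For an incompressible head, one can take $\beta=0$.*

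*Proof.* Let $\xi_*$ be regular and let $\eta\perp V\xi_*$. Choose $A_1,\dots,A_r\in V$ so that the $A_i\xi_*$ form a basis of $V\xi_*$. Put $M(\xi)=[A_1\xi,\dots,A_r\xi]$ and $G=M^\top M$, and define the homogeneous polynomial
$$P(\xi)=(\det G)\,\eta-M\operatorname{adj}(G)M^\top\eta .$$
We have $P(\xi)\perp V\xi$ wherever $\det G\ne0$, and hence for all $\xi$. Also, $P(\xi_*)=\det G(\xi_*)\,\eta$.

For $y\in Y$, the identity $(P(\xi)\cdot y)(y\cdot\xi)=0$ gives $P\cdot y=0$. So $P=\pi P$, where $\pi$ is the orthogonal projection onto $Y^\perp$. By Lemma A.1(3), $\pi u$ has order at most $k-1$. Therefore $j\cdot\nabla\pi u$ has order at most $k$.

Since $\sigma\in V$, we have $P(D_x)\cdot\operatorname{div}\sigma=0$. By (1), $P(D_x)\cdot(j\cdot\nabla\pi u)=0$. Applying (4) gives
$$P(\xi)\cdot\Big(\delta j\cdot\nabla\pi u+(j\cdot\zeta)\,\delta^{k-1}_{a,\zeta}\pi u\Big)=0 .$$
As $\xi_*$ and $\eta$ were arbitrary, $\delta j\cdot\nabla u\in V\xi$ whenever $\xi$ is regular and $\tau=-u\cdot\xi$.

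Take the point and the vector $a$ from Lemma A.2. Choose regular vectors $\xi\to\xi_0$ at which $\delta j\ne0$, and set $(\beta,y)=(\delta\rho,\rho\,\delta u)$. By (5) and Lemma A.1, $y\in Y\cap\xi^\perp$ and $\beta\operatorname{acc}(u)+(y\cdot\widetilde\nabla)u\in V\xi$. Normalize $(\beta,y)$ and pass to a convergent subsequence. For an incompressible head, $\delta\rho=0$. ∎

#### A.1.3. Combining the Lemmas

**Lemma A.4.** *Let $\mathcal G$ be an open set of values of $(j,\nabla j)$ with $\rho>0$. Suppose that no active box has all its values in $\mathcal G$. Then, at each $z$, the outputs take only finitely many values in $\mathcal G$. If $U_z$ is connected and one value lies in $\mathcal G$, it is the only value taken at $z$.*

*Proof.* Near a jet whose value lies in $\mathcal G$, the function $j$ depends only on $z$. So the preimage of such a value is open in the fibre over $z$. It is also closed, and hence is a union of components of that fibre. The fibre is the product of $U_z$ with a vector space. ∎

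*Proof of Theorem 2.3(2).* Let $q=\dim V$ and $e=\dim\{A\in V:A\xi_0=0\}$. Then $\dim V\xi_0=q-e$. The map $y\mapsto y\otimes y$ sends $Y_0$ at most two-to-one into this kernel, so the semialgebraic cone $Y_0$ has dimension at most $e$.

Let $\mathcal B$ be the set of pairs $(f,A)\in\mathbb R^n\times\mathbb R^{n\times n}$ such that $\beta f+Ay\in V\xi_0$ for some unit vector $(\beta,y)\in\mathbb R\times Y_0$. It is a closed semialgebraic cone. The unit vectors form a set of dimension at most $e$, and each imposes $n-q+e$ independent linear conditions. Hence
$$\operatorname{codim}\mathcal B\ge(n-q+e)-e=n-q\ge1 .$$
By Lemma A.3, Lemma A.4 applies to $\mathcal G=\{\rho>0,\ (\operatorname{acc}(u),\widetilde\nabla u)\notin\mathcal B\}$.

Choose $(f,A)\notin\mathcal B$. The Cauchy–Kovalevskaya theorem gives an Euler flow $S$ near the origin with initial data $\rho=1-f\cdot x/p'(1)$ and $u=Ax$. Its acceleration at the origin is $f$. Fix $z_0\in Q$. For small $s>0$, the field $S(s(z-z_0))$ is a flow on $Q$, and its pair $(\operatorname{acc}(u),\widetilde\nabla u)$ at $z_0$ is $s(f,A)$.

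These flows have infinitely many distinct values in $\mathcal G$ at $z_0$, while the outputs have finitely many. So the head is not universal. Finally, choose disjoint balls in $\mathcal G$ around two of these values. A head with connected fibres misses one of the balls, which gives $\varepsilon$. ∎

*Proof of Theorem 2.4(2).* Suppose first that $\nu=0$. Now $\beta=0$ in (6). The unit vectors of $Y_0$ form a set of dimension at most $e-1$, which is empty if $e=0$. Each imposes $n-q+e$ independent conditions on the traceless matrix $A=\widetilde\nabla u$. The exceptional matrices therefore form a closed cone of codimension at least $n-q+1\ge1$ among traceless matrices.

Every traceless matrix $A$ occurs at $z_0=(t_0,x_0)$ in an incompressible Euler flow. To see this, split $A=A_s+\Omega_0$ into its symmetric and antisymmetric parts. Solve $\Omega'=-(A_s\Omega+\Omega A_s)$ with $\Omega(t_0)=\Omega_0$, and set $u=(A_s+\Omega(t))x$. Then $\operatorname{acc}(u)=(A_s^2+\Omega^2)x$ is a gradient. Lemma A.4 now excludes universality as before.

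Next let $n\le3$ and $\nu\ge0$. We claim that $Y$ contains only finitely many lines. Three pairwise nonparallel vectors $y_i$ have linearly independent squares $y_i\otimes y_i$. If $Y$ contains such a triple, then $\dim V=n=3$ and the squares span $V$. Since $I\in V$, the $y_i$ form a basis. A combination of their squares then has rank one only when it has a single nonzero term. This proves the claim.

On an active box, Lemma A.1 would give a nonzero $\delta u\in Y\cap\xi^\perp$ for generic $\zeta$. The claim rules this out, so there are no active boxes. By Lemma A.4, the outputs have finitely many velocities at $z_0$. They cannot approximate all constant flows, even uniformly. ∎

*Proof of Proposition 2.5.* If $V=\mathbb RI$, then $Y=\{0\}$ and Lemma A.1 excludes active boxes. Lemma A.4 gives (1).

The incompressible case of (2) was just proved. In the compressible case $\dim V\le2$, so $Y$ contains at most two lines. Choose a regular $\xi_0$ with $Y_0=\{0\}$, and a nonzero $\eta\perp V\xi_0$. Then $\mathcal B=\{(f,A):f\in V\xi_0\}$. By (1) and Lemma A.4, at each point either $\eta\cdot\operatorname{div}\sigma=0$ for all admissible potentials, or they all give the same $\operatorname{div}\sigma$.

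Thus $\eta\cdot\operatorname{div}\sigma$ is independent of the potentials. This property passes, in distributions, to uniform limits with positive density. But $\eta\cdot\widetilde\nabla p$ differs between a constant flow and a flow constructed above with $f=\eta$. This proves (2).

For (3), take two admissible potentials with velocities $u$ and $u'$. Along the segment between them, $\rho$, $m$ and the class of $m\otimes m/\rho$ modulo $V$ are affine. Differentiating twice, as in Lemma A.1, gives $(u-u')\otimes(u-u')\in V$. Approximating constant flows shows that $V$ contains every $y\otimes y$. ∎

### A.2. Proof of Lemma 3.1

Let $\mathcal M$ be the $\mathcal R$-module generated by the symbols $D^\alpha\lambda_i$, subject to $L^*\lambda=0$ and all its total derivatives. The $D_\mu$ act on $\mathcal M$. Define the radical ideal
$$\mathcal I=\{g\in\mathcal R:\ g^p\lambda=0\text{ in }\mathcal M\text{ for some }p\ge1\}.$$

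**Step 1: $\mathcal I\ne0$.** Evaluating the derivatives of $\hat v$ at the origin embeds $\mathcal R$ in $\mathbb R$. Formal solutions for $\hat v$ correspond exactly to $\mathcal R$-linear maps $\mathcal M\to\mathbb R$, through $D^\alpha\lambda_i\mapsto\partial^\alpha\lambda_i(0)$. An element killed by all these maps is zero in $\mathbb R\otimes_{\mathcal R}\mathcal M$, so it is annihilated by a nonzero element of $\mathcal R$. Thus (H1) gives $\mathcal I\ne0$.

The same argument gives a fact that does not use (H1) or (H2):

> $(*)$ If a linear differential expression in $\lambda$ over $\mathcal R$ vanishes at the origin for every formal solution, then it vanishes identically for every formal solution.

**Step 2: If $g\in\mathcal I$, then $\chi(v;Dg)\in\mathcal I$.** This is an algebraic form of the standard fact that solutions cannot be supported on a noncharacteristic hypersurface.

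Localize $\mathcal M$ at $\chi(v;Dg)$, and suppose that $g^p\lambda=0$ with $p\ge1$. Induction on $|\alpha|$ gives $g^{p+|\alpha|}D^\alpha\lambda=0$ and
$$g^{p+|\alpha|-1}D^\alpha\lambda=(-1)^{|\alpha|}\,p(p+1)\cdots(p+|\alpha|-1)\,(Dg)^\alpha g^{p-1}\lambda .$$
Multiply $EL^*\lambda=0$ by $g^{p+\deg\chi-1}$. The lower-order terms vanish, leaving $\chi(v;Dg)g^{p-1}\lambda=0$. Hence $g^{p-1}\lambda=0$ in the localization. Repeating gives $\lambda=0$ there, which is the claim.

**Step 3: The zero set of $\mathcal I$ has unbounded codimension.** Let $\mathcal R_s$ be the subring of polynomials of differential order at most $s$, and put $\mathcal I_s=\mathcal I\cap\mathcal R_s$. Suppose that $\mathcal I_s$ is nonzero and proper, and let $\mathfrak p$ be one of its minimal primes. We show that
$$\mathcal I_{s+1}\not\subset\mathfrak p\mathcal R_{s+1}. \tag{7}$$

A nonzero proper ideal cannot be stable under all partial derivatives. Let $\ell$ be the largest order of a jet variable whose partial derivative does not preserve $\mathfrak p$. An ideal stable under differentiation in a variable contains the coefficients of its elements with respect to that variable. So $\mathfrak p$ is generated by $\mathfrak p_\ell=\mathfrak p\cap\mathcal R_\ell$. Consequently, some $g\in\mathfrak p_\ell$ has $\partial g/\partial v^i_\alpha\notin\mathfrak p$ for some $i$ and $|\alpha|=\ell$.

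Work over the fraction field of $\mathcal R_\ell/\mathfrak p_\ell$. The $D_\mu g$ are affine functions of the jet variables of order $\ell+1$. Under the identification of $v^i_\alpha$ with $\zeta^\alpha e_i$, their linear parts are $\zeta_\mu$ times one nonzero vector polynomial. They are therefore linearly independent. Since $\chi$ has a coefficient equal to $1$, it follows that $\chi(v;Dg)\notin\mathfrak p\mathcal R_{s+1}$.

Choose $f\in\mathcal R_s\setminus\mathfrak p$ lying in all other minimal primes of $\mathcal I_s$. As $\mathcal I_s$ is radical, $fg\in\mathcal I_s$. Step 2 gives $\chi(v;D(fg))\in\mathcal I_{s+1}$. Modulo the prime $\mathfrak p\mathcal R_{s+1}$, this element equals $f^{\deg\chi}\chi(v;Dg)\ne0$. This proves (7).

Every prime containing $\mathcal I_{s+1}$ thus strictly contains some $\mathfrak p\mathcal R_{s+1}$. So the height of $\mathcal I_s$ increases at each step, unless $\mathcal I_s$ is the unit ideal. For large $s$, the real zero set $Z$ of $\mathcal I_s$ is empty or has codimension greater than $n+1$.

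**Step 4: Conclusion.** Fix such an $s$, choose generators $g_i$ of $\mathcal I_s$, and put $\Gamma=\sum_i g_i^{2p}$ with $p$ large. Then $\Gamma\lambda=0$ in $\mathcal M$. This means that $\Gamma\,\mathrm{Id}=E'L^*$ for an operator $E'$ over $\mathcal R$. Taking adjoints gives $LR=\Gamma\,\mathrm{Id}$ with $R=E'^*$.

Given $v$, consider the polynomials $P$ of degree at most $s$ for which the $s$-jet of $v+P$ lies in $Z$ somewhere on $Q$. They form the image of $Q\times Z$ under a smooth map, which is a null set by the codimension bound. So there are arbitrarily small $P$ with $\Gamma(v+P)>0$ on $Q$. Openness follows from compactness of $Q$. ∎

### A.3. Proof of the Upper Bounds

#### A.3.1. Verifying the Hypotheses

Call a linear subspace of $\mathbb R[[z]]$ *thin* if its truncations at degree $s$ form a space of dimension $O(s^n)$. We use three elementary facts.

- The series independent of a given variable form a thin space, while $\mathbb R[[z]]$ is not thin.
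- Finite sums of thin spaces are thin, as are their images under linear differential operators with formal coefficients.
- Let $X$ be a formal vector field with $X(0)\ne0$. For every series $f$, the operator $X+f$ maps $\mathbb R[[z]]$ onto itself, as one sees by straightening $X$. The preimage of a thin space under $X$ is thin. Indeed, $X$ maps truncations at degree $s$ onto those at degree $s-1$, with kernel of dimension $O(s^n)$.

We also need to vary $\hat v$. Any assignment of values to an algebraically independent set extends to an $\mathbb F$-linear derivation of $\mathbb R$. Acting on Taylor coefficients, it gives a derivation of $\mathbb R[[z]]$ that commutes with each $\partial_\mu$. Thus, for every index $b$ and every series $\varphi$, there is such a derivation sending $\hat v_b$ to $\varphi$ and the other components of $\hat v$ to zero. We denote it by a dot.

**Lemma A.5.** *The operator $L=\mathcal C_v\circ\mathcal T$ satisfies (H1) and (H2).*

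*Proof.* Put $\omega=e_0+\sum_{b\ge2}v_be_b$. The kernel of $\mathcal C_v$ is spanned by $\omega\otimes\omega$, $\omega\otimes e_1+e_1\otimes\omega$ and the $e_i\otimes e_i$ with $i\ge1$. Hence $h=\mathcal C_v^\top\lambda$ identifies $\lambda$ with a symmetric tensor satisfying
$$h_{ii}=0\quad(i\ge1),\qquad h(\omega,\omega)=h(\omega,e_1)=0. \tag{8}$$
The equation $L^*\lambda=0$ is Saint-Venant's compatibility condition
$$\partial_\kappa\partial_{\kappa'}h_{\mu\mu'}-\partial_\mu\partial_{\kappa'}h_{\kappa\mu'}-\partial_\kappa\partial_{\mu'}h_{\mu\kappa'}+\partial_\mu\partial_{\mu'}h_{\kappa\kappa'}=0. \tag{9}$$
By Saint-Venant's theorem, applied to each homogeneous part, its formal solutions are $h=\nabla w+\nabla w^\top$. The kernel of its symbol at a complex $\zeta\ne0$ consists of the tensors $\zeta\otimes w+w\otimes\zeta$.

*(H2).* Let $\chi_0=(\omega\cdot\zeta)\,\xi_1\cdots\xi_n$. If $\chi_0\ne0$ and $\zeta\otimes w+w\otimes\zeta$ satisfies (8), then $w_i=0$ for $i\ge1$, and then $w_0=0$. So the principal symbol of $L^*$ is injective at every complex $(v,\zeta)$ with $\chi_0\ne0$.

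By the Nullstellensatz, a power $\chi$ of $\chi_0$ lies in the ideal of maximal minors of this symbol. By Cramer's rule, $\chi\,\mathrm{Id}$ is a polynomial left multiple of the symbol. Taking the appropriate homogeneous part in $\zeta$ gives $E$.

*(H1).* Let $h=\nabla w+\nabla w^\top$ be a formal solution for $\hat v$. By (8), $w_i$ is independent of $x_i$ for $i\ge1$. Fix $b\ge2$, and put $f=h(\omega,e_b)$, $g=h(e_1,e_b)$ and $X=\omega\cdot\nabla$.

Apply the derivation associated with $b$ and $\varphi$ to (8). Each $\dot w_i$ with $i\ge1$ is independent of $x_i$, so
$$X\dot w_0+f\varphi\in\Theta,\qquad \partial_1\dot w_0+g\varphi\in\Theta \tag{10}$$
for a thin space $\Theta$ that does not depend on $\varphi$. Therefore $(gX-f\partial_1)\dot w_0\in g\Theta+f\Theta$.

Suppose that $(f,g)(0)\ne0$. Then $gX-f\partial_1$ is nonzero at the origin, so $\dot w_0$ lies in a fixed thin space. One of $f,g$ is invertible, so (10) places every $\varphi$ in a fixed thin space. This is impossible. Hence $f(0)=g(0)=0$ for every solution, and $(*)$ gives $f=g=0$.

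Together with (8), this shows that $h\omega=0$ and $he_1=0$. Equation (9) with $\kappa=\kappa'=1$ now gives $\partial_1^2h=0$. Applying $\partial_1^r$ to $h\omega=0$, for $r\ge2$, yields
$$\sum_{b\ge2}\big(h_{\mu b}\,\partial_1^r\hat v_b+r\,\partial_1h_{\mu b}\,\partial_1^{r-1}\hat v_b\big)=0 .$$
For $r=2,4,\dots,4(n-1)$, this is a square system in the $2(n-1)$ unknowns $h_{\mu b}$ and $\partial_1h_{\mu b}$. Its entries at the origin are algebraically independent, so it is invertible. Thus $h_{\mu b}=0$ for $b\ge2$, and $h\omega=he_1=0$ gives $h=0$. ∎

**Lemma A.6.** *Each operator $L_l$ of Section 3.3 satisfies (H1) and (H2).*

*Proof.* Set $\lambda_{1b}=0$ when $l\ge3$, and put $\Lambda_i=\sum_{b>l}(v_b+\nu\partial_b)\lambda_{ib}$. The adjoint equations are
$$\partial_i\partial_b\lambda_{ib}=0,\qquad \partial_1(\partial_1\Lambda_l-\partial_l\Lambda_1)=0 .$$
The first family gives (H2) with $\chi=\xi_1\cdots\xi_n$. It also places every $\lambda_{ib}$ and $\dot\lambda_{ib}$ in a fixed thin space.

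Apply the derivation associated with $b$ and $\varphi$ to the last equation. It shows that the operator
$$\varphi\longmapsto\partial_1\big(\partial_1(\lambda_{lb}\varphi)-\partial_l(\lambda_{1b}\varphi)\big)$$
has thin image. If $(\lambda_{lb},\lambda_{1b})(0)\ne0$, this operator is onto, a contradiction. So every solution vanishes at the origin, and $(*)$ gives (H1). ∎

#### A.3.2. Representation and Perturbation on a Box

**Lemma A.7 (Classical representation).** *Every smooth DFST on $Q$ equals $\mathcal T[K]$ for a smooth $K$. If its density is $1$, it is an output of the incompressible RTNN with smooth potentials.*

*Proof.* Choose $c_{\mu\kappa}$ by integration so that $-\partial_\mu\partial_\kappa c_{\mu\kappa}=S_{\mu\kappa}$ for $\mu<\kappa$. Then $S-\sum M_{\mu\kappa}[c_{\mu\kappa}]$ is a diagonal DFST, so its $\mu$-th entry is independent of $z_\mu$. Integrating this entry twice in another variable $z_\kappa$ represents it by a further field $M_{\mu\kappa}$.

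Suppose that $\rho=1$. The Poincaré lemma and one integration give $u_i=\sum_{i'}\partial_1\partial_{i'}B_{ii'}$ with $B$ antisymmetric. The choice $K_{01ii'}=B_{ii'}$, extended by the symmetries, makes the incompressible RTNN reproduce the first row of $S$. The remainder is a spatial DFST at each time, and the first argument applies with spatial indices. ∎

**Lemma A.8.** *In either setting, let $S^*$ be a smooth DFST on $Q$ with positive density and diagonal $\sigma^\nu$. For each smooth $v=(v_2,\dots,v_n)$, there is a DFST $S_v$ with the same density, diagonal $\sigma^\nu$ and $u_b=v_b$ for $b\ge2$. If $v\to(u_2^*,\dots,u_n^*)$ in $C^\infty(Q)$, then $S_v\to S^*$ in $C^\infty(Q)$.*

*Proof.* Let $\partial_i^{-1}$ denote integration from a face of $Q$. Set
$$m_b=\rho^*v_b,\qquad m_1=m_1^*-\partial_1^{-1}\sum_{b\ge2}\partial_b(m_b-m_b^*).$$
This preserves mass balance. With $f=j\cdot\nabla u-\nu\Delta u$, momentum balance reads $f+\operatorname{div}\sigma^\nu=0$. It holds if we subtract $\partial_i^{-1}(f_i-f_i^*)$ from the $i$-th diagonal entry of the original $\sigma^\nu$. All these operations are continuous in $C^\infty(Q)$. ∎

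#### A.3.3. Combining the Lemmas

*Proof of Theorem 2.3(1).* Section 3.2 shows that (2) is a polynomial head with diagonal stress. Let $S^*$ be a smooth DFST with positive density and diagonal stress. By Lemma 3.1, choose $v$ arbitrarily close to $(u_2^*,\dots,u_n^*)$ with $\Gamma(v)>0$ on $Q$.

Take $S_v$ from Lemma A.8, and write $S_v=\mathcal T[K_v]$ by Lemma A.7. Then $LK_v=0$, so (2) gives $S[v,\Gamma^{-3}K_v]=S_v$ exactly. These outputs converge to $S^*$ in $C^\infty(Q)$. ∎

*Proof of Theorem 2.4(1).* The sets $\Pi_l$ cover all pairs $i<b$ except $(1,2)$, so the head of Section 3.3 has the stated stress space.

Given a flow $S^*$, choose $v$ arbitrarily close to $(u_2^*,\dots,u_n^*)$ with every $\Gamma_l(v_{l+1},\dots,v_n)$ positive on $Q$. This is possible because each of these finitely many conditions is open and dense. By Lemma A.7, $S_v$ is an output of the incompressible RTNN. Its $\sigma^\nu$ is diagonal, so every layer (3) leaves it unchanged. Hence $S_v$ is an output of the new head, and $S_v\to S^*$ in $C^\infty(Q)$. ∎
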